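\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\bI}{\boldsymbol I}
\newcommand{\bA}{\boldsymbol A}
\newcommand{\bH}{\boldsymbol H}
\newcommand{\bS}{\boldsymbol S}
\newcommand{\bSigma}{\boldsymbol\Sigma}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}
\title{Differentially Private Variable Selection via\\ Distribution-Free Gaussian Releases}
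\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A private data release is most useful when an analyst can apply any standard method to it and keep that method's guarantees. We construct a one-pass differentially private mechanism with this property. Given $n$ independent records from any bounded distribution, its output is within total variation $\eta$ of $\N(m,\tau^2\bI)$, where $m$ is the \emph{population} mean and $\tau$ is public. The population covariance and all higher cumulants disappear from the law of the release. The guarantee does not depend on the dimension, and the noise level is optimal up to one factor of $\log(n/\eta)$ in the sample size.

We give two consequences for variable selection. For regression on $p$ well-conditioned sub-Gaussian covariates of unknown distribution, we privately release $\N(\theta_0,\tau^2\bI)$ from $\widetilde O(p/\epsilon)$ records, with no assumption of linearity or homoscedasticity. For an arbitrary response, we release a dataset that preserves every conditional independence null, using the conditional means of the covariates in place of a knockoff construction. In both cases every procedure that controls the False Discovery Rate (FDR) in the Gaussian model controls it on the release, in finite samples and up to $\eta$. Finally, we show that a private release that preserves conditional independence for all distributions must also erase conditional dependence.
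\end{abstract}

\section{Introduction}
\subsection{Differentially Private FDR Control}
Finite-sample control of the FDR \citep{BH95} in regression usually rests on exact distributional knowledge. Fixed-X knockoffs need homoscedastic Gaussian errors \citep{BC15}. Model-X knockoffs need the law of the covariates \citep{CFJL18}, or a parametric family containing it \citep{HJ20}.

Private procedures inherit these requirements. \citet{DSZ21} privatize the Benjamini--Hochberg procedure, starting from valid $p$-values. \citet{PX21} privatize fixed-X knockoffs, and \citet{CFG25} privatize model-X knockoff statistics. \citet{CLXZ23} combine private regression with sample splitting, and \citet{GC26} study the minimax limits of private support recovery.

Our starting point is the work of \citet{TJ25}, who advocate privatizing the data once so that third parties can choose their own analyses. They release a Johnson--Lindenstrauss sketch \citep{BBDS12,Sheffet17} of the covariates, their knockoffs and the response. Their power analysis writes a debiased Lasso computed from the sketch as
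\begin{equation}\label{eq:TJ}
\widehat\theta^u=\theta_0+Z+\Delta,
\end{equation}
with $Z$ conditionally Gaussian, and gives conditions under which $\Delta$ is asymptotically negligible. It assumes a Gaussian linear model with independent covariates of known law. For a constant fraction of signals and a constant privacy budget, the conditions require $n\gg p^3$. The authors note that an unknown covariate law costs further privacy budget, and that a power analysis for nonlinear models needs new arguments.

\subsection{Valid Procedures vs.\ Valid Releases}
An expansion such as \eqref{eq:TJ} justifies the particular statistics for which it is proved. We ask for a guarantee on the release itself. Can a private mechanism output $\theta_0+Z$, with no remainder and with independent Gaussian coordinates of known variance? Every downstream analysis would then have exactly the error rate and the power that it has in the Gaussian sequence model.

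The obstacle is sampling noise. Privacy noise has a known law, but it is added to an empirical average whose covariance and higher cumulants are unknown. In high dimension these remain visible after the noise is added (Section~\ref{sec:baseline}). Existing exact methods avoid the obstacle by assuming a parametric population, as in private confidence intervals \citep{KV18}, simulation-based inference \citep{AW25} and private sampling \citep{GHKM23}. Without such a model, normal approximation is delicate even if privacy is not required. For example, the bias-corrected inference of \citet{CKR23} for a misspecified linear regression assumes $p=o(n^{2/3})$.

\subsection{Exact Sampling from Noisy Gradients}
We treat the release as a sampling problem, in which each record supplies an unbiased estimate of the score of the target Gaussian. Piecewise deterministic samplers keep their exact invariant law when gradients are replaced by unbiased estimates \citep{PGCP17,BVD18,BFR19}; see also the velocity-jump processes of \citet{MRZ23}. We borrow this principle. \citet{CCDR26} obtain high-accuracy sampling from light-tailed stochastic gradients, and \citet{LBP25} transform specific non-Gaussian location families, including the exponential, into Gaussian ones.

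Our problem has two further demands. The chain must be insensitive to every record on every dataset. Its sampling cost must also scale with the \emph{largest eigenvalue} of the second moment of the records, since a dependence on the trace would lose a factor of the dimension. We meet both by replacing the usual velocity reflections with one-dimensional monotone transport maps. These are contractions, by the one-dimensional case of a theorem of \citet{Caffarelli00}. The use of contractive iterations for privacy follows \citet{FMTT18}.

\subsection{Our Contribution and Overview}
Our main contributions are as follows.
\begin{itemize}
\item We give a private mechanism whose output is Gaussian around the population mean, with known spherical covariance, for every bounded population (Theorem~\ref{thm:main}). To our knowledge, a guarantee of this kind at a near-optimal noise level is new even without privacy.
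\item We obtain \eqref{eq:TJ} with $\Delta=0$ and $Z\sim\N(0,\tau^2\bI)$, up to total variation $\eta$, from $\widetilde O(p/\epsilon)$ records. The design may be correlated and its law unknown (Theorem~\ref{thm:reg}).
\item We preserve conditional independence nulls for an arbitrary response without constructing knockoffs (Corollary~\ref{cor:MX}).
\item We show that the noise level of Theorem~\ref{thm:main} is optimal up to one logarithm in the sample size (Theorem~\ref{thm:lower}), and that some assumption on the population is needed to preserve conditional independence (Theorem~\ref{thm:imposs}).
\end{itemize}
Section~\ref{sec:prelim} fixes definitions. Section~\ref{sec:method} presents the mechanisms and their FDR and privacy guarantees. Section~\ref{sec:analysis} characterizes their distribution and power. Section~\ref{sec:limits} treats the Gaussian mechanism and the lower bounds. The longer proofs are in the appendices.

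\section{Preliminary}\label{sec:prelim}
\textbf{Notation.} Matrices are in boldface. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\varphi,\Phi$ for the standard normal density and distribution function. The distance $\TV$ is half the $L^1$ distance, also for signed measures. Pinsker's inequality gives
\begin{equation}\label{eq:gaussTV}
\TV\big(\N(b,\bS),\N(0,\bI)\big)\le\|b\|+2\|\bS-\bI\|_F .
\end{equation}
For a mechanism $\M$ and a population $P$, let $Q_P$ be the law of the output on $n$ i.i.d.\ records from $P$. It accounts for the randomness of both the records and the mechanism.

\subsection{FDR Control and Gaussian Releases}
Let $S_0\subseteq[p]$ be the set of non-null variables and $\widehat S$ a selected set. We write
\[
\mathrm{FDR}=\E\frac{|\widehat S\setminus S_0|}{|\widehat S|\vee1},\qquad
\mathrm{Power}=\E\frac{|\widehat S\cap S_0|}{|S_0|\vee 1}.
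\]
\begin{definition}
A mechanism is an $\eta$-exact release of a parameter $\beta(P)$ at noise level $\tau$, over a class of populations, if $\TV\big(Q_P,\N(\beta(P),\tau^2\bI)\big)\le\eta$ for every $P$ in the class.
\end{definition}
Our basic class is
\[
\mathcal P(B,\sigma)=\big\{P\text{ on }\R^d:\ \|z\|\le B\text{ almost surely},\ \E zz^\top\preceq\sigma^2\bI\big\},
\]
and our basic parameter is $m(P)=\E z$. Typically $\sigma\asymp1$ and $B\asymp\sqrt d$.

\subsection{Differential Privacy}
Two datasets are neighbors if they differ in one record.
\begin{definition}[\citealp{DRS22}]
A mechanism $\M$ is $\mu$-Gaussian differentially private ($\mu$-GDP) if, for all neighbors $D,D'$ and events $E$,
\[
\Prob(\M(D)\in E)\le\Phi\big(\Phi^{-1}(\Prob(\M(D')\in E))+\mu\big).
\]
\end{definition}
We use the following standard facts. Adding $\N(0,\bI)$ to a function of Euclidean sensitivity at most $\mu$ is $\mu$-GDP. The property is preserved by post-processing and by averaging over data-independent seeds. It implies $\TV(\M(D),\M(D'))\le0.4\mu$. For $\epsilon\le1$ and $\delta\le1/e$, the choice $\mu=\epsilon/(2\sqrt{\log(1/\delta)})$ gives $(\epsilon,\delta)$-differential privacy.

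\section{Methodology}\label{sec:method}
\subsection{Gaussianizing Privatization}
Adding a vector $a$ to a standard Gaussian $v$ multiplies its density by $\exp(a^\top v-\|a\|^2/2)$. When $a$ is random, the average of this factor involves every moment of $a$. We replace the addition with a map that multiplies the density by $1+a^\top v$, up to a negligible tail. The average of this factor involves only $\E a$.

Let $\ell(y)=\log(1+y)$ for $|y|\le1/2$, and extend $\ell$ to $\R$ by its tangent lines at $\pm1/2$. For $\alpha>0$, let $g_\alpha$ be the probability density proportional to $\varphi(w)e^{\ell(\alpha w)}$. Let $F_\alpha$ be its distribution function and put $f_\alpha=F_\alpha^{-1}\circ\Phi$. For $a=\alpha e$ with $\|e\|=1$, define the \emph{kick}
\[
\Psi_a(v)=v+\big(f_\alpha(e^\top v)-e^\top v\big)e,\qquad\Psi_0(v)=v.
\]
\begin{lemma}\label{lem:kick}
For every $\alpha>0$ the map $f_\alpha$ is increasing, and
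\begin{enumerate}
\item $1-2\alpha^2\le f_\alpha'\le1$;
\item $0\le f_\alpha(w)-w\le2\alpha$ for all $w$;
\item if $\alpha\le1/2$, then $\frac12\int|g_\alpha(w)-(1+\alpha w)\varphi(w)|\,dw\le2e^{-1/(8\alpha^2)}$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{pf:kick}. Between kicks, a state $(u,v)\in\R^{2d}$ evolves as a noisy damped oscillator with matrix
\[
\bA=\begin{bmatrix}0&\bI_d\\-\bI_d&-\bI_d\end{bmatrix}.
\]
Since $\bA+\bA^\top\preceq0$, we have $\|e^{t\bA}\|\le1$ for $t\ge0$.

\begin{algorithm}[ht]
\caption{Gaussianizing Privatization}\label{alg:main}
\textbf{Input}: records $z_1,\dots,z_n\in\R^d$; radius $B$; noise level $\tau$; tolerance $\eta\in(0,1)$.
\begin{enumerate}
\item Set $L=\log(4n/\eta)$, $n_0=n/(8L)$, $h=1/n_0$ and $s=\sqrt2\,h/\tau$.
\item Project each $z_i$ onto the ball of radius $B$. Draw $(u,v)\sim\N(0,\bI_{2d})$.
\item For $i=1,\dots,n$:
\begin{enumerate}
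\item (Kick) Set $v\leftarrow\Psi_{sz_i}(v)$.
\item (Flow) Draw $t_i$ exponential with mean $h$, and $\xi_i\sim\N(0,\bI_{2d})$. Set
\[
(u,v)\leftarrow e^{t_i\bA}(u,v)+\big(\bI-e^{t_i\bA}e^{t_i\bA^\top}\big)^{1/2}\xi_i .
\]
\end{enumerate}
\item Draw $\xi_0\sim\N(0,\bI_d)$. \textbf{Return} $T=\tau(u+\xi_0)/\sqrt2$.
\end{enumerate}
\end{algorithm}

Each record costs $O(d)$ real operations and one univariate quantile evaluation.

\subsection{Feature Statistics}\label{sec:features}
We now let the records be pairs $(x,y)\in\R^p\times\R$ and describe two releases.

\paragraph{Residual scores.} Suppose the functions $r_j(x)=x_j-\E(x_j\mid x_{-j})$ are known. Fix a function $\psi$ with $|\psi|\le1$, and apply Algorithm~\ref{alg:main} to $z=r(x)\psi(y)$. The parameter is
\begin{equation}\label{eq:beta}
\beta_j=\E[r_j(x)\psi(y)].
\end{equation}
It vanishes whenever $x_j$ and $y$ are independent given $x_{-j}$.

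\paragraph{Regression coefficients.} When the covariate law is unknown, we target
\[
\theta_0=\bSigma^{-1}\E[xy],\qquad\bSigma=\E[xx^\top].
\]
This is the true coefficient vector in a linear model, and the best linear predictor in general. Algorithm~\ref{alg:reg} runs gradient descent and obtains each gradient from Algorithm~\ref{alg:main}. The accumulated noise is then Gaussian, but its covariance depends on $\bSigma$. If $\bSigma$ were known, we could add complementary noise, as in the view of knockoffs taken by \citet{LF21}. We instead inject multiples of a single Gaussian vector $\omega$, chosen so that the iteration itself builds the complementary noise. The matrix $\bSigma$ is never estimated.

\begin{algorithm}[ht]
\caption{Gaussian Release of Regression Coefficients}\label{alg:reg}
\textbf{Input}: records $(x_i,y_i)_{i\le n}$; conditioning bound $\kappa\ge1$; noise level $\tau$; tolerance $\eta$.
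\begin{enumerate}
\item Set $L=\log(4n/\eta)$, $K=\lceil2\kappa L\rceil$, $R=\sqrt\kappa+5$ and $B=3LR\sqrt p$.
\item Put $Q(t)=\frac1{2K}\sum_{j<K}t^{2j}$, and define $c_j$ by $\sqrt{1-Q(t)}=\sum_{j\ge0}c_jt^j$.
\item Form $K$ disjoint blocks of $\lfloor n/K\rfloor$ records. Set $\theta^{(0)}=0$ and draw $\omega\sim\N(0,\bI_p)$.
\item For $k=1,\dots,K$, apply Algorithm~\ref{alg:main} to the vectors $x_i(y_i-x_i^\top\theta^{(k-1)})$ of block $k$, with radius $B$, noise level $\tau/\sqrt{2K}$ and tolerance $\eta/(4K)$. Call the result $G_k$, and set
\[
\theta^{(k)}=\theta^{(k-1)}+G_k+\tau c_{K-k}\,\omega .
\]
\item \textbf{Return} $T=\theta^{(K)}$.
\end{enumerate}
\end{algorithm}

\subsection{FDR Control}\label{sec:fdr}
The false discovery proportion and the proportion of signals found both lie in $[0,1]$. The next lemma therefore follows from the definition of total variation.
\begin{lemma}\label{lem:transfer}
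Let $T$ be an $\eta$-exact release of $\beta$ at noise level $\tau$. For every possibly randomized selection rule, the FDR and the power on $T$ are each within $\eta$ of their values on $\N(\beta,\tau^2\bI)$.
\end{lemma}
In particular, suppose $\beta_j=0$ for all nulls. The Benjamini--Hochberg procedure at level $q$, applied to the $p$-values $2\Phi(-|T_j|/\tau)$, has $\mathrm{FDR}\le q+\eta$. The analyst can also generate knockoffs after the release, by drawing an independent $\widetilde T\sim\N(0,\tau^2\bI)$. In the Gaussian model, the law of $(T,\widetilde T)$ is invariant under swaps of null coordinates. Hence the knockoff+ filter \citep{CFJL18} with any antisymmetric statistic has $\mathrm{FDR}\le q+\eta$.

\begin{remark}\label{rem:synth}
The release can be presented as a dataset with any number $N$ of rows. Draw independent uniform signs $y_i^*$ and vectors $w_i\sim\N(0,\bI_p)$, with average $\bar w$, and set
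\[
x_i^*=y_i^*\Big(\frac{T}{\tau\sqrt N}+w_i-\bar w\Big).
\]
Up to total variation $\eta$, these rows are i.i.d., with $x^*\mid y^*\sim\N(y^*\beta/(\tau\sqrt N),\bI)$. Under that law, $x_j^*$ is independent of $y^*$ given $x^*_{-j}$ if and only if $\beta_j=0$. No information is lost, since $T=\tau N^{-1/2}\sum_iy_i^*x_i^*$.
\end{remark}

\subsection{Privacy}
The privacy guarantee holds for all datasets and uses no distributional assumption.
\begin{theorem}[Privacy]\label{thm:priv}
Algorithm~\ref{alg:main} is $\mu$-GDP whenever $\tau^2\ge32B^2/(\mu n_0)^2$. Algorithm~\ref{alg:reg} is $\mu$-GDP whenever its calls to Algorithm~\ref{alg:main} meet this condition.
\end{theorem}
The proof is in Appendix~\ref{pf:priv}.

\section{Analysis of Power and FDR}\label{sec:analysis}
\subsection{Distributional Characterization of the Release}
The following is our main result.
\begin{theorem}\label{thm:main}
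Let $L=\log(4n/\eta)$, and suppose $n_0=n/(8L)\ge1$ and
\begin{equation}\label{eq:tau}
\tau^2\ \ge\ \max\left\{\frac{2\sigma^2}{n_0},\ \frac{32B^2}{\mu^2n_0^2},\ \frac{16LB^2}{n_0^2}\right\}.
\end{equation}
Then Algorithm~\ref{alg:main} is $\mu$-GDP, and for every dimension $d$ and every $P\in\mathcal P(B,\sigma)$,
\[
\TV\big(Q_P,\ \N(m(P),\tau^2\bI_d)\big)\le\eta .
\]
\end{theorem}
Up to constants, the first two terms in \eqref{eq:tau} are the sampling variance and the privacy variance of the Gaussian mechanism on $n_0$ records. The third is at most of the order of the second under $(\epsilon,\delta)$-privacy with $\epsilon\le1$ and $\delta\le\eta/n$.

The theorem rests on two lemmas, both under its hypotheses. Put $b=\sqrt2\,m(P)/\tau$ and $\pi=\N((b,0),\bI_{2d})$. A \emph{step} is one kick, with a fresh record from $P$, followed by one flow.
\begin{lemma}[Invariance]\label{lem:inv}
If the state has law $\pi$, then after one step its law is within total variation $2e^{-L}$ of $\pi$.
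\end{lemma}
\begin{lemma}[Contraction]\label{lem:con}
Let $V(u,v)=\|u\|^2+u^\top v+\|v\|^2$. Apply one step to two states, with the same record and the same seeds. If $\zeta$ and $\zeta^+$ are their differences before and after the step, then $\E V(\zeta^+)\le e^{-h/4}V(\zeta)$.
\end{lemma}
The lemmas and the theorem are proved in Appendix~\ref{pf:main}. For regression we make the following assumption.
\begin{assumption}\label{ass:reg}
The records are i.i.d., $\bSigma\succeq\kappa^{-1}\bI$, and $\E\exp(\langle e,(x,y)\rangle^2)\le2$ for every unit vector $e\in\R^{p+1}$.
\end{assumption}
Any known sub-Gaussian bound reduces to this one by rescaling $(x,y)$, which does not change $\theta_0$. No model for $y$ given $x$ is assumed.
\begin{theorem}\label{thm:reg}
For each $\kappa\ge1$ there is a constant $C$ with the following property. Let $L=\log(4n/\eta)$ and suppose
\begin{equation}\label{eq:taureg}
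C\left(\frac{L^3}{n}+\frac{p\,L^7(L+\mu^{-2})}{n^2}\right)\le\tau^2\le\frac1{p+L}.
\end{equation}
Then Algorithm~\ref{alg:reg} is $\mu$-GDP, and under Assumption~\ref{ass:reg},
\[
\TV\big(Q_P,\ \N(\theta_0,\tau^2\bI_p)\big)\le\eta .
\]
\end{theorem}
The proof is in Appendix~\ref{pf:reg}. At the smallest permitted $\tau$, the total noise variance is $\widetilde O(p/n+p^2/(n\epsilon)^2)$. Up to logarithms, this is the minimax rate for private \emph{estimation} in the Gaussian linear model \citep{CWZ21}.

\subsection{Power and FDR Analysis}
\begin{corollary}\label{cor:MX}
Suppose $|x_j|\le1$, the residual functions $r_j$ are known, and $\Cov(r(x))\preceq\sigma^2\bI$. Let $n_0\ge1$, and let $\tau$ satisfy \eqref{eq:tau} with $B=2\sqrt p$. Then, for every conditional law of $y$ given $x$, the residual scores give a $\mu$-GDP, $\eta$-exact release of \eqref{eq:beta}. Up to total variation $\eta$, every conditional independence null of $(x,y)$ holds in the dataset of Remark~\ref{rem:synth}.
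\end{corollary}
\begin{proof}
The vector $z=r(x)\psi(y)$ satisfies $\|z\|\le2\sqrt p$ and $\E zz^\top\preceq\Cov(r(x))$. Apply Theorem~\ref{thm:main}.
\end{proof}
The corollary allows $p>n$, and it retains the signals of generalized linear models. Indeed, if $\E[\psi(y)\mid x]=g(\theta^\top x)$ with $g$ strictly increasing, then $\beta_j=\E\,\Cov(x_j,g(\theta^\top x)\mid x_{-j})$. This has the sign of $\theta_j$ unless $x_j$ is a function of $x_{-j}$.

For either release, power calculations need no asymptotics. For $W_j=f(T_j)-f(\widetilde T_j)$ and independent standard normals $Z,Z'$,
\[
\big|\Prob(W_j\ge t)-\Prob\big(f(\beta_j+\tau Z)-f(\tau Z')\ge t\big)\big|\le\eta .
\]
This is a finite-sample counterpart of the limiting power formula of \citet{TJ25}.
\begin{corollary}\label{cor:power}
Consider a sequence of $\eta$-exact releases of vectors $\beta$ with support $S_0$, where $\eta\to0$ and $|S_0|\ge c_0p$ for a constant $c_0>0$. If $\min_{j\in S_0}|\beta_j|/\tau\to\infty$, then the Benjamini--Hochberg procedure at a fixed level $q$ has $\mathrm{FDR}\le q+\eta$ and $\mathrm{Power}\to1$.
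\end{corollary}
\begin{proof}
In the Gaussian model, the fraction of signals with $p$-value at most $qc_0/2$ tends to one in probability. Whenever this fraction is at least $1/2$, the procedure selects all of these signals. Apply Lemma~\ref{lem:transfer}.
\end{proof}

\subsection{Example: Sufficient Conditions}
\begin{example}
Take $\epsilon\le1$ and $\delta=\eta=n^{-4}$. Suppose Assumption~\ref{ass:reg} holds with fixed $\kappa$, and $\theta_0$ has $c_0p$ nonzero entries of order $p^{-1/2}$. If
\[
n\gg\frac{(p+\log n)\log^4n}{\epsilon},
\]
then the smallest $\tau$ in \eqref{eq:taureg} satisfies $\tau^2(p+L)\to0$. The resulting selection is $(\epsilon,\delta)$-private, has FDR at most $q+n^{-4}$, and has power tending to one. After rescaling, this covers the model of \citet{TJ25} with bounded noise variance, where their sufficient condition at constant $\epsilon$ is $n\gg p^3$.
\end{example}

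\section{Baseline Method and Lower Bounds}\label{sec:limits}
\subsection{The Gaussian Mechanism}\label{sec:baseline}
Consider $T=\bar z+\N(0,\tau^2\bI_d)$. The point mass at zero and the uniform law on $\{\pm1\}^d$ both have mean zero and lie in $\mathcal P(\sqrt d,1)$. Under them, $\|T\|^2/d$ has means $\tau^2$ and $\tau^2+1/n$, and standard deviation at most $\sqrt{2/d}\,(\tau^2+1/n)$. By Chebyshev's inequality, the two output laws have total variation tending to one if $d\to\infty$ and $\tau^2=o(\sqrt d/n)$. Thus the Gaussian mechanism needs variance of order $\sqrt d/n$ to be even approximately exact. For $n\ge d$ and constant $\mu$, Theorem~\ref{thm:main} needs only $\widetilde O(1/n)$.

\subsection{The Optimal Noise Level}
Each term of \eqref{eq:tau} has a counterpart that no mechanism can avoid.
\begin{theorem}\label{thm:lower}
Let $0<\tau\le\sigma\le B$ and $0<\eta\le\min\{10^{-6},\sigma^2/B^2\}$. If a $\mu$-GDP mechanism is an $\eta$-exact release of the mean over $\mathcal P(B,\sigma)$ at noise level $\tau$, then
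\[
\tau^2\ \ge\ \max\left\{\frac{\sigma^2}{9n},\ \frac{B^2}{4\mu^2n^2},\ \frac{B^2\log(1/\eta)}{64n^2}\right\}.
\]
The first and third bounds hold without any privacy constraint.
\end{theorem}
The proof is in Appendix~\ref{pf:lower}. When $\eta\le1/n$, the upper and lower bounds differ only by constants and by the replacement of $n$ with $n/(8L)$. The third bound shows that $\eta=0$ is unattainable at these noise levels. It also shows that exactness alone requires noise of the order that the Gaussian mechanism uses for $(1,\eta)$-privacy.

\begin{remark}
We do not know whether the factor $L$ in the sample size can be removed, and we have not optimized constants. For a single analysis fixed in advance, a conservative test based on concentration inequalities may need fewer records. The benefit of an exact release is that Lemma~\ref{lem:transfer} applies to every analysis.
\end{remark}

\subsection{Some Knowledge of the Population Is Necessary}
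Publishing the raw data preserves every conditional independence and every conditional dependence, for every population. No private mechanism can do both.
\begin{theorem}\label{thm:imposs}
Let $p\ge2$, let $\M$ be $\mu$-GDP with values in a Euclidean space, and let $\mathcal Q$ be any set of laws on that space. Suppose that
\[
\inf_{Q'\in\mathcal Q}\TV(Q_P,Q')\le\eta
\]
for every $P$ under which $x_1$ and $y$ are independent given $x_{-1}$. Then the same inequality holds for every $P$ under which $x_{-1}$ has no atoms.
\end{theorem}
For example, let $\M$ output a dataset, and let $\mathcal Q$ consist of the laws under which its first covariate is conditionally independent of its response. If $\M$ always preserves this null, then the null also holds in the output, up to $\eta$, when $x_1$ is a strong signal. The proof, in Appendix~\ref{pf:imposs}, adapts the idea behind the hardness theorem of \citet{SP20}. Privacy is what allows $\mathcal Q$ to be nonconvex.

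\appendix
\section{Proof of Lemma~\ref{lem:kick}}\label{pf:kick}
The function $\ell$ is continuously differentiable with $2/3\le\ell'\le2$. Away from $\pm1/2$ it satisfies $-4\le\ell''\le0$.

\emph{Part 1.} Put $I=g_\alpha\circ F_\alpha^{-1}$, $J=\varphi\circ\Phi^{-1}$ and $\lambda=\sqrt{1+4\alpha^2}$. Both functions are positive, $C^1$ and piecewise $C^2$ on $(0,1)$, and both tend to zero at the endpoints. Differentiating twice gives
\[
I\,I''=(\log g_\alpha)''\circ F_\alpha^{-1}\in[-\lambda^2,-1],\qquad J\,J''=-1 .
\]
Suppose $I<J$ on a maximal interval. There $(I-J)''\le-1/I+1/J<0$, so $I-J$ is concave and vanishes at both ends. It is then nonnegative, a contradiction. Similarly, on a maximal interval where $I>\lambda J$, we would have $(I-\lambda J)''\ge-\lambda^2/I+\lambda/J>0$, which is again contradictory. Hence $J\le I\le\lambda J$. Since $f_\alpha'=(J/I)\circ\Phi$ and $1/\lambda\ge1-2\alpha^2$, the claim follows.

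\emph{Part 2.} The ratio $g_\alpha(w)/\varphi(w)$ is increasing, and $g_\alpha(w)/\varphi(w-2\alpha)$ is nonincreasing. Monotone likelihood ratios imply stochastic order, so $\Phi(w-2\alpha)\le F_\alpha(w)\le\Phi(w)$. This is equivalent to the claim.

\emph{Part 3.} By concavity of the logarithm, $e^{\ell(y)}\ge1+y$ for all $y$, with equality for $|y|\le1/2$. For $|y|>1/2$ the gap is at most $e^{|y|}$. Therefore
\begin{align*}
\varrho:=\int\big(e^{\ell(\alpha w)}-1-\alpha w\big)\varphi(w)\,dw
&\le2\int_{1/(2\alpha)}^\infty e^{\alpha w}\varphi(w)\,dw\\
&=2e^{\alpha^2/2}\,\Phi\Big(\alpha-\frac1{2\alpha}\Big)\le e^{1/2-1/(8\alpha^2)},
\end{align*}
where we used $\Phi(-t)\le e^{-t^2/2}/2$ for $t\ge0$. The function $\varphi(w)e^{\ell(\alpha w)}$ has integral $1+\varrho$. Its $L^1$ distance is thus $\varrho$ from $g_\alpha$, and also $\varrho$ from $(1+\alpha w)\varphi(w)$. The triangle inequality completes the proof.\qed

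\medskip
We record a consequence of Part 1 and the mean value theorem. For $a=\alpha e$ and any $v,v'$,
\begin{equation}\label{eq:diff}
\Psi_a(v)-\Psi_a(v')=(\bI-\gamma ee^\top)(v-v')\quad\text{for some }\gamma\in[0,\min\{1,2\alpha^2\}].
\end{equation}

\section{Proof of Theorem~\ref{thm:priv}}\label{pf:priv}
Fix the initial state and the seeds $(t_i,\xi_i)_{i\ge1}$, and run Algorithm~\ref{alg:main} on two datasets that differ in record $i$. The states agree before kick $i$. By Part 2 of Lemma~\ref{lem:kick}, a kick moves the state by at most $2sB$. The states are therefore within $4sB$ after kick $i$.

Later kicks do not increase this distance, by \eqref{eq:diff}. Neither do the flows, since $\|e^{t\bA}\|\le1$. Hence the final $u$ has sensitivity at most $4sB=4\sqrt2B/(\tau n_0)\le\mu$. The vector $u+\xi_0$ is then $\mu$-GDP given the initial state and seeds, and remains so after averaging over them.

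In Algorithm~\ref{alg:reg}, suppose the differing record lies in block $k$. The law of $(\omega,G_1,\dots,G_{k-1})$ is the same on both datasets. Given these variables, $G_k$ is $\mu$-GDP. The remaining computation uses only records common to both datasets, so it is a post-processing.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{pf:main}
Write $m=m(P)$. Since $s=\sqrt2h/\tau$ and $h=1/n_0$, the hypotheses give
\begin{equation}\label{eq:scales}
h\le1,\qquad s^2\sigma^2\le h,\qquad s^2B^2\le\frac1{8L}\le\frac14,\qquad sm=hb .
\end{equation}
Under $P$, the projection in Algorithm~\ref{alg:main} does not change the records.

\subsection{Proof of Lemma~\ref{lem:inv}}
Fix $a=sz=\alpha e$. Under $\pi$, the coordinate $e^\top v$ is standard normal and independent of the remaining coordinates. The kick changes its density to $g_\alpha$ and leaves the others alone. By Part 3 of Lemma~\ref{lem:kick} and \eqref{eq:scales}, the resulting law is within total variation $2e^{-L}$ of the signed measure $(1+a^\top v)\pi$. This measure is affine in $a$. Averaging over $z$, the law after the kick is within $2e^{-L}$ of
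\[
\pi^+=(1+h\,b^\top v)\,\pi .
\]
Markov kernels do not increase total variation, so it suffices to show that the flow maps $\pi^+$ exactly to $\pi$.

Put $c(t)=e^{t\bA}(b,0)$, so that $c'(0)=(0,-b)$. The Fourier transform of $\pi^+$ at $w\in\R^{2d}$ is
\[
e^{-\|w\|^2/2}\,e^{\mathrm iw^\top c(0)}\big(1-\mathrm ih\,w^\top c'(0)\big).
\]
A flow of fixed duration $t$ turns a transform $e^{-\|w\|^2/2}F(w)$ into $e^{-\|w\|^2/2}F(e^{t\bA^\top}w)$. Averaging over the exponential duration, the transform after the flow is $e^{-\|w\|^2/2}$ times
\[
\int_0^\infty\frac{e^{-t/h}}h\,e^{\mathrm iw^\top c(t)}\big(1-\mathrm ih\,w^\top c'(t)\big)dt
=-\int_0^\infty\frac d{dt}\Big[e^{-t/h+\mathrm iw^\top c(t)}\Big]dt=e^{\mathrm iw^\top c(0)} .
\]
The integrals converge because $c'$ is bounded. The result is the Fourier transform of $\pi$.\qed

\subsection{Proof of Lemma~\ref{lem:con}}
Write $\zeta=(u,v)$ for the difference of the two states. Note that $V(u,v)\ge\frac34\|u\|^2$.

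By \eqref{eq:diff} and \eqref{eq:scales}, the kick with $a=\alpha e$ replaces $v$ by $v-\gamma(e^\top v)e$, where $0\le\gamma\le2\alpha^2\le1/2$. The change in $V$ is
\[
-\gamma(e^\top u)(e^\top v)-(2\gamma-\gamma^2)(e^\top v)^2
\le\gamma\Big[-(e^\top u)(e^\top v)-\tfrac32(e^\top v)^2\Big]
\le\frac\gamma6(e^\top u)^2\le\frac{(a^\top u)^2}3 .
\]
The last expression does not involve $\gamma$. Its expectation over the record is at most $s^2\sigma^2\|u\|^2/3\le hV(\zeta)/2$.

During the flow the Gaussian seeds cancel, so the difference is multiplied by $e^{t\bA}$. Along $u'=v$, $v'=-u-v$,
\[
\frac{dV}{dt}=2u^\top v+\big(\|v\|^2-\|u\|^2-u^\top v\big)-2u^\top v-2\|v\|^2=-V .
\]
The flow therefore multiplies $V$ by $e^{-t}$, which is independent of the kick and has mean $1/(1+h)$. Since $h\le1$,
\[
\E V(\zeta^+)\le\frac{1+h/2}{1+h}\,V(\zeta)\le(1-h/4)V(\zeta)\le e^{-h/4}V(\zeta).
\]
This proves the lemma.\qed

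\subsection{Completion of the Proof}
Privacy follows from Theorem~\ref{thm:priv}. Run a second copy of the algorithm with the same records and seeds, and with its initial state shifted by $(b,0)$. This copy starts with law $\pi$. Each record is independent of the state before its own step. Applying Lemma~\ref{lem:inv} $n$ times, the final state of the second copy is within total variation $2ne^{-L}=\eta/2$ of $\pi$. Under $\pi$, the output $\tau(u+\xi_0)/\sqrt2$ has law $\N(m,\tau^2\bI)$.

It remains to compare the two copies. Since $mm^\top\preceq\E zz^\top$, we have $\|m\|\le\sigma$, and \eqref{eq:scales} gives $\|b\|^2\le1/h\le n$. Let $u_n,u_n'$ be the final values of $u$. By Lemma~\ref{lem:con} and $nh=8L$,
\[
\E\|u_n-u_n'\|^2\le\tfrac43e^{-nh/4}\|b\|^2\le\tfrac43\,n\,e^{-2L}\le\eta^2/4 .
\]
By \eqref{eq:gaussTV} and convexity, the laws of $u_n+\xi_0$ and $u_n'+\xi_0$ are within total variation $\E\|u_n-u_n'\|\le\eta/2$. The triangle inequality proves the theorem.\qed

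\section{Proof of Theorem~\ref{thm:reg}}\label{pf:reg}
Put $\nu=\tau/\sqrt{2K}$. For $C$ large in terms of $\kappa$, condition \eqref{eq:taureg} implies
\begin{equation}\label{eq:easy}
\nu\ge n^{-1/2},\qquad p\le n,\qquad32KLR\le n .
\end{equation}
If $\E e^{w^2}\le2$, then $\E w^2\le1$ and $\E w^4\le2$. Hence $\bSigma\preceq\bI$ and $\|\theta_0\|^2\le\kappa\,\theta_0^\top\bSigma\theta_0\le\kappa\,\E y^2\le\kappa$. The matrix $\bH=\bI-\bSigma$ satisfies $0\preceq\bH\preceq(1-1/\kappa)\bI$, so $\|\bH^K\|\le e^{-2L}$.

\paragraph{Step 1: an ideal recursion.} Replace $G_k$ by $\bSigma(\theta_0-\theta^{(k-1)})+\nu Z_k$, with independent $Z_k\sim\N(0,\bI_p)$. By induction, the iterates become
\begin{equation}\label{eq:ideal}
\theta^{(k)}=(\bI-\bH^k)\theta_0+\nu\sum_{j<k}\bH^jZ_{k-j}+\tau\sum_{j<k}c_{K-k+j}\bH^j\omega .
\end{equation}
We have $\sqrt{1-Q}=1-\sum_{i\ge1}a_iQ^i$, where $a_i\ge0$ and $\sum_ia_i=1$. The coefficients of $Q$ are nonnegative and sum to $1/2$. It follows that $\sum_j|c_j|\le3/2$. With $C_K(t)=\sum_{j<K}c_jt^j$, we get for $0\le t\le1$
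\[
\big|C_K(t)-\sqrt{1-Q(t)}\big|\le\tfrac32t^K,\qquad\text{and so}\qquad\big|Q(t)+C_K(t)^2-1\big|\le4t^K .
\]
By \eqref{eq:ideal}, the ideal $\theta^{(K)}$ is Gaussian, with mean $\theta_0-\bH^K\theta_0$ and covariance $\tau^2\big(Q(\bH)+C_K(\bH)^2\big)$. By \eqref{eq:gaussTV} and \eqref{eq:easy}, its total variation from $\N(\theta_0,\tau^2\bI)$ is at most
\[
\big(\sqrt\kappa/\tau+8\sqrt p\big)e^{-2L}\le\eta/4 .
\]

Every ideal iterate has mean of norm at most $\sqrt\kappa$, and covariance at most $\tau^2(\frac12+\frac94)\bI\preceq4\tau^2\bI$. By Gaussian concentration and $\tau^2(p+L)\le1$, with probability at least $1-e^{-L}$ its norm is at most
\[
\sqrt\kappa+2\tau\big(\sqrt p+\sqrt{2L}\big)\le\sqrt\kappa+4=R-1 .
\]
Thus all ideal iterates have norm at most $R-1$, except with probability $Ke^{-L}\le\eta/4$.

\paragraph{Step 2: one round.} Fix $\theta$ with $\|\theta\|\le R-1$. Put $w=(y-x^\top\theta)/R$, so that the gradient vector is $z=Rwx$, with $\E z=\bSigma(\theta_0-\theta)$. Assumption~\ref{ass:reg} gives $\E e^{w^2}\le2$. By Cauchy--Schwarz, $\E(e^\top z)^2\le2R^2$ for every unit vector $e$. Projection onto a ball only shrinks $|e^\top z|$, so the projected vector has a law in $\mathcal P(B,\sqrt2R)$.

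To bound the bias of the projection, note that $\E e^{\|x\|^2/p}\le2$ by convexity. Since $\|z\|/(R\sqrt p)\le(w^2+\|x\|^2/p)/2$, Cauchy--Schwarz gives $\E e^{\|z\|/(R\sqrt p)}\le2$. The projection therefore moves the mean by at most
\[
\E(\|z\|-B)_+\le\int_B^\infty2e^{-t/(R\sqrt p)}dt=2R\sqrt p\,e^{-3L}.
\]

In each call to Algorithm~\ref{alg:main}, the logarithmic factor is at most $\log(16n/\eta)\le2L$, and the effective sample size is at least $n/(32KL)\ge1$. Condition \eqref{eq:tau} for that call therefore holds if
\[
\frac{\tau^2}{2K}\ \ge\ \frac{128R^2KL}n+32B^2\big(L+\mu^{-2}\big)\Big(\frac{32KL}n\Big)^2 .
\]
Since $K\le3\kappa L$ and $B^2=9L^2R^2p$, this follows from \eqref{eq:taureg} for large $C$. In particular, Theorem~\ref{thm:priv} gives privacy on all datasets. By Theorem~\ref{thm:main}, \eqref{eq:gaussTV} and \eqref{eq:easy}, the output of the call at $\theta$ is within total variation
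\[
\frac\eta{4K}+\frac{2R\sqrt p\,e^{-3L}}\nu\le\frac\eta{2K}
\]
of $\N(\bSigma(\theta_0-\theta),\nu^2\bI)$.

\paragraph{Step 3: coupling.} Give the real and ideal recursions the same $\omega$. Block $k$ is independent of $\omega$ and of the earlier rounds. As long as the two recursions agree and the common iterate has norm at most $R-1$, Step 2 lets us couple the next round with failure probability at most $\eta/(2K)$. The final iterates therefore differ with probability at most $\eta/2+\eta/4$. Adding the distance $\eta/4$ from Step 1 completes the proof.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}
We use populations supported on the first coordinate axis and look only at the first coordinate of the output. We may thus take $d=1$.

\emph{First bound.} Let $t=1/(4\sqrt n)$, and let $P_\pm$ be the laws on $\{-\sigma,\sigma\}$ with means $\pm t\sigma$. Their Kullback--Leibler divergence is $t\log\frac{1+t}{1-t}\le3t^2$. By Pinsker's inequality and data processing,
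\[
2\Phi(t\sigma/\tau)-1\le\sqrt{3nt^2/2}+2\eta<1/2 .
\]
Hence $t\sigma/\tau\le3/4$, that is, $\tau\ge\sigma/(3\sqrt n)$.

For the other two bounds, put $r=\sqrt\eta$ and $\rho=r\tau/B$. Let $P_0$ be the point mass at zero, and let $P_1$ put mass $\rho$ at $B$ and the rest at zero. The hypotheses give $\rho\le\sigma^2/B^2$, so $P_1\in\mathcal P(B,\sigma)$. Its mean is $r\tau$.

\emph{Second bound.} A sample from $P_1$ has $n\rho$ nonzero records on average. Privacy and the triangle inequality give $\TV(Q_{P_0},Q_{P_1})\le0.4\mu n\rho$. The two Gaussian targets are at distance $2\Phi(r/2)-1\ge r/3$. Thus
\[
r/3\le2r^2+0.4\,\mu nr\tau/B .
\]
Since $r\le10^{-3}$, this gives $\tau\ge B/(2\mu n)$.

\emph{Third bound.} A sample from $P_1$ is identically zero with probability at least $1-n\rho$. Hence $Q_{P_1}(E)\ge(1-n\rho)_+\,Q_{P_0}(E)$ for every event $E$. Take $E=(-\infty,-t\tau]$, now with $t=\frac12\sqrt{\log(1/\eta)}$. Then
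\[
\Phi(-t-r)\ge(1-n\rho)\Phi(-t)-2\eta .
\]
We have $\Phi(-t-r)\le e^{-tr}\Phi(-t)$ and $\Phi(-t)\ge e^{-t^2}/4=\eta^{1/4}/4$. For $\eta\le10^{-6}$ we also have $tr\le1$ and $8\eta^{1/4}\le t/4$. Therefore
\[
n\rho\ge1-e^{-tr}-8\eta^{3/4}\ge\frac{tr}2-\frac{tr}4=\frac{tr}4 .
\]
Substituting $\rho=r\tau/B$ gives $\tau\ge B\sqrt{\log(1/\eta)}/(8n)$.\qed

\section{Proof of Theorem~\ref{thm:imposs}}\label{pf:imposs}
By the definition of GDP, the output laws on neighboring datasets have the same null sets. Any two datasets are joined by a chain of neighbors. Hence every output law has a density $f(D,\cdot)$ with respect to the output law $\nu$ on one fixed dataset, and $f$ can be chosen jointly measurable.

Fix $P$ under which $x_{-1}$ has no atoms. Draw $N\ge n$ records from $P$, and let $P_N$ be their empirical distribution. Almost surely the $N$ values of $x_{-1}$ are distinct. Under $P_N$, the value of $x_{-1}$ then determines the whole record, so $P_N$ satisfies the null. By hypothesis, the distance from $Q_{P_N}$ to $\mathcal Q$ is almost surely at most $\eta$. It suffices to show that $\E\,\TV(Q_{P_N},Q_P)\to0$ as $N\to\infty$.

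Let $U_N(o)$ be the average of $f(D,o)$ over all ordered $n$-tuples $D$ of distinct records among the $N$. Sampling with and without replacement differ by at most $n^2/N$ in total variation. So $Q_{P_N}$ is within $n^2/N$ of the law with density $U_N$.

The density of $Q_P$ is $\bar f(o)=\E_{D\sim P^n}f(D,o)$, which is finite for $\nu$-almost every $o$. For such $o$, the $L^1$ law of large numbers for $U$-statistics gives $\E|U_N(o)-\bar f(o)|\to0$. This expectation is at most $2\bar f(o)$, which is $\nu$-integrable. Dominated convergence yields $\E\int|U_N-\bar f|\,d\nu\to0$, and the theorem follows.\qed

\end{document}
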